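# A short proof of the spectral properties of a class of approximate inverse preconditioners for positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the preconditioners of Fasano and Roma (Comput Optim Appl 65:399–429, 2016) for a symmetric positive definite system of order $n$. They are built from $h$ steps of a Krylov-subspace method and depend on two real parameters, $a$ and $\delta\neq0$. The central claim of their main theorem is that, for $h\le n-1$, the preconditioned matrix has at least $h-3$ singular values equal to $1/\delta^2$, and at least $h-2$ if $a=0$. We replace the several pages of block computations behind this claim by a few lines which exhibit the singular vectors. The argument gives $h-2$ for every $a$ for which the preconditioner is defined, and we show that this bound is attained for all $2\le h\le n-1$. We also prove the remaining items of the theorem, restoring a missing factor in the determinant for $h=n$.

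**Keywords** Preconditioners · Positive definite linear systems · Krylov-subspace methods · Singular values

## 1 Introduction

This paper concerns the preconditioning of the linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$

with $A$ symmetric and positive definite. When $A$ is accessible only through matrix-vector products, as in Truncated Newton methods, a preconditioner can be assembled from the first $h$ iterations of the solver itself. Examples are the quasi-Newton preconditioners of Morales and Nocedal [8], the Limited Memory Preconditioners of Gratton, Sartenaer and Tshimanga [7] (see also [6]), and the preconditioner of Fasano and Roma [3].

In [5] Fasano and Roma extended the last of these to a class $M_h^\sharp(a,\delta)$ with two parameters. Their main result, [5, Theorem 4.3], describes the determinant, definiteness and spectrum of $M_h^\sharp(a,\delta)$, and counts the singular values of $M_h^\sharp(a,\delta)A$ equal to $1/\delta^2$. The proof fills an appendix, almost all of which is devoted to this count. Related classes for indefinite systems are studied in [1,2,4]. In particular, Al-Baali, Caliciotti, Fasano and Roma [1] prove eigenvalue clustering in that setting.

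We give a short, self-contained proof of the whole theorem. For $h\le n-1$, the matrix $M_h^\sharp(a,\delta)A$ acts as multiplication by $1/\delta^2$ on the first $h-1$ Krylov vectors. Since both of its factors are symmetric, it follows at once that $A$ maps the first $h-2$ Krylov vectors to singular vectors. For $a\ne0$ this gives one more singular value than [5].

Some ingredients are known. Clustering eigenvalues by inverting $A$ exactly on a subspace is the secant property underlying [6–8]. For $a=0$ the resulting eigenvalue count is in [5, Theorem 4.2], which builds on [3], and in view of [1] we claim no priority for eigenvalue clustering when $a\neq0$. We treat the elementary items (a), (b) and (d) of the theorem essentially as in [5]. Our contribution is the proof of item (c), on singular values, together with the sharpness of the bound. The detailed comparison of proofs is with [5], as we have not examined the full texts of [1–4].

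Section 2 fixes the assumptions, and Sect. 3 recalls the preconditioners and explains where the proof can be shortened. The theorem is proved in Sect. 4. Section 5, which is not needed for that proof, deals with sharpness, and Sect. 6 concludes.

Throughout, $\Lambda[C]$ is the spectrum of $C$, and eigenvalues and singular values are counted with multiplicity. We write $C\succ0$ if $C$ is symmetric positive definite, $I_k$ and $0_k$ for the identity and zero matrices of order $k$, $e_j$ for the $j$-th coordinate vector of the appropriate size, and $\oplus$ for the direct sum of matrices.

## 2 Preliminaries

Let $A\succ0$ and $1\le h\le n$. As in [5], we assume that $h$ steps of a Krylov-subspace method, such as the Lanczos process or the Conjugate Gradient method in exact arithmetic, provide the relation

$$AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T,\qquad \rho_{h+1}\in\mathbb R. \tag{2.1}$$

Here $u_1,\dots,u_{h+1}$ are orthonormal, $R_k=(u_1\cdots u_k)$, and $T_h\in\mathbb R^{h\times h}$ is tridiagonal. When $h=n$ there is no vector $u_{n+1}$ and the last term is absent. In [5] the matrix $T_h$ is also assumed irreducible, which our proof does not require.

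By (2.1) we have $T_h=R_h^TAR_h\succ0$, so that

$$\tau\stackrel{\rm def}{=}e_h^TT_h^{-1}e_h>0 .$$

Set $\mathcal K_k=\operatorname{span}\{u_1,\dots,u_k\}$. Since $T_h$ is tridiagonal, the first $h-1$ columns of (2.1) give

$$Au_j=R_hT_he_j\in\mathcal K_{j+1},\qquad 1\le j\le h-1. \tag{2.2}$$

## 3 Motivations for a new proof

For $a\in\mathbb R$ and $\delta\ne0$ let

$$B=\begin{pmatrix}\delta^2T_h&ae_h\\ ae_h^T&1\end{pmatrix}.$$

The preconditioners of [5] are

$$M_h^\sharp(a,\delta)=I_n-R_{h+1}R_{h+1}^T+R_{h+1}B^{-1}R_{h+1}^T,\qquad h\le n-1, \tag{3.1}$$

$$M_n^\sharp(a,\delta)=\delta^{-2}R_nT_n^{-1}R_n^T. \tag{3.2}$$

One step of block elimination, also used in [5], gives

$$B=L\begin{pmatrix}\delta^2T_h&0\\0&1-a^2\tau/\delta^2\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I_h&0\\ a\delta^{-2}e_h^TT_h^{-1}&1\end{pmatrix}. \tag{3.3}$$

Hence (3.1) is defined exactly when $a\ne\pm\delta\tau^{-1/2}$, and we call such values of $a$ *admissible*. For $h=n$ every $a$ is admissible.

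From now on we abbreviate $M=M_h^\sharp(a,\delta)$. Since $R_{h+1}^TR_{h+1}=I_{h+1}$, definition (3.1) says that

$$MR_{h+1}=R_{h+1}B^{-1},\qquad Mv=v\quad\text{for all } v\perp\mathcal K_{h+1}. \tag{3.4}$$

In [5] the singular values of $MA$ are counted by computing the blocks of $MA^2M$ in an orthonormal basis. That computation uses the explicit inverse of $B$, a continuation of (2.1) beyond step $h$, a lemma on eigenvalue multiplicities of bordered matrices, and a separate discussion of $a=0$.

All of this can be avoided, because the first $h-1$ columns of $B$ do not contain $a$. They are the coordinates of $\delta^2Au_1,\dots,\delta^2Au_{h-1}$ in the basis $u_1,\dots,u_{h+1}$. We shall therefore only need to apply $B^{-1}$ to columns of $B$.

## 4 Structural properties of the preconditioners

We begin with the eigenvalues of the preconditioned matrix.

**Proposition 4.1** *Let $A\succ0$ satisfy (2.1) with $h\le n-1$, let $\delta\neq0$, and let $a$ be admissible. Then*

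$$MAx=\delta^{-2}x\qquad\text{for all }x\in\mathcal K_{h-1}. \tag{4.1}$$

*In particular, $MA$ has at least $h-1$ eigenvalues equal to $1/\delta^2$.*

*Proof* For $j\le h-1$ the last entry of $Be_j$ is zero, so $R_{h+1}Be_j=\delta^2R_hT_he_j=\delta^2Au_j$ by (2.2). Hence, by (3.4),

$$\delta^2MAu_j=MR_{h+1}Be_j=R_{h+1}e_j=u_j. \qquad\square$$

The next statement is [5, Theorem 4.3], with item (c) strengthened and one formula corrected (see Remark 4.1).

**Theorem 4.2** *Let $A\succ0$ satisfy (2.1) with $h\le n$, let $\delta\ne0$, and let $a$ be admissible. Then $M=M_h^\sharp(a,\delta)$ has the following properties.*

(a) *$M$ is symmetric and nonsingular, and*

$$\det M=\begin{cases}\delta^{-2h}\det(T_h^{-1})\left(1-\dfrac{a^2}{\delta^2}\,e_h^TT_h^{-1}e_h\right)^{-1},&h\le n-1,\\[2mm] \delta^{-2n}\det(T_n^{-1}),&h=n.\end{cases}$$

(b) *$M\succ0$ if $|a|<|\delta|(e_h^TT_h^{-1}e_h)^{-1/2}$ or $h=n$. For $h\le n-1$,*

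$$\Lambda[M]=\Lambda[B^{-1}]\cup\Lambda[I_{n-(h+1)}].$$

(c) *For $h\le n-1$, at least $h-2$ singular values of $MA$ are equal to $1/\delta^2$.*

(d) *For $h=n$, all $n$ eigenvalues of $MA$ are equal to $1/\delta^2$.*

*Proof* The matrix $M$ is symmetric because $T_h$ and $B$ are.

If $h=n$, then $R_n$ is orthogonal and $A=R_nT_nR_n^T$. Thus $M=\delta^{-2}A^{-1}$ and $\det A=\det T_n$, which gives (a), (b) and (d).

Let $h\le n-1$. By (3.4), $M$ is orthogonally similar to $B^{-1}\oplus I_{n-(h+1)}$. By (3.3), $\det B=\delta^{2h}\det(T_h)(1-a^2\tau/\delta^2)$, and $B\succ0$ if and only if $a^2\tau<\delta^2$. This proves (a) and (b).

For (c) we may assume $h\ge3$. Take $x\in\mathcal K_{h-2}$ and put $y=Ax$. By (2.2) both $x$ and $y$ lie in $\mathcal K_{h-1}$. Applying (4.1) to $y$ and then to $x$, we get

$$(MA)\,y=\delta^{-2}y,\qquad (MA)^Ty=A\,(MAx)=\delta^{-2}y .$$

Hence $(MA)^T(MA)\,y=\delta^{-4}y$ for all $y\in A\mathcal K_{h-2}$. This subspace has dimension $h-2$ because $A$ is nonsingular, which proves (c). $\square$

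*Remark 4.1* Item (c) contains both assertions of [5, Theorem 4.3(c)], namely the bound $h-3$ for general $a$ and the bound $h-2$ for $a=0$. For $h=n$, the determinant is printed in [5] as $\det(T_n^{-1})$. By (3.2) that value is correct only when $\delta^2=1$, and item (a) restores the factor $\delta^{-2n}$.

## 5 Some further features

We now show that no choice of the parameters improves the counts of Sect. 4 for all matrices $A$ sharing a given irreducible $T_h$.

**Proposition 5.1** *Let $2\le h\le n-1$, let $T_h\succ0$ be tridiagonal and irreducible, let $\delta\ne0$, and let $a$ be admissible. There is a matrix $A\succ0$ of order $n$, satisfying (2.1) with this $T_h$, such that $MA$ has exactly $h-1$ eigenvalues and exactly $h-2$ singular values equal to $1/\delta^2$.*

*Proof* Choose $r>|a|$ and $t>r^2\tau/\delta^2$, and set

$$C=\begin{pmatrix}\delta^2T_h&re_h\\ re_h^T&t\end{pmatrix},\qquad A=\delta^{-2}\left(C\oplus2I_{n-(h+1)}\right).$$

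The Schur complement $t-r^2\tau/\delta^2$ is positive, so $C\succ0$ and $A\succ0$. Relation (2.1) holds with $u_j=e_j$ and $\rho_{h+1}=r/\delta^2$, and

$$\delta^2MA=B^{-1}C\oplus2I_{n-(h+1)}.$$

It remains to count the eigenvalues and singular values of $B^{-1}C$ equal to $1$. This matrix is similar to the symmetric matrix $C^{1/2}B^{-1}C^{1/2}$, hence diagonalizable. Moreover,

$$B^{-1}C-I_{h+1}=B^{-1}(C-B),\qquad (B^{-1}C)(B^{-1}C)^T-I_{h+1}=B^{-1}(C^2-B^2)B^{-1}.$$

The two counts are therefore the nullities of $C-B$ and $C^2-B^2$. Since $T_he_h\in\operatorname{span}\{e_{h-1},e_h\}$, block multiplication gives

$$C-B=0_{h-1}\oplus\begin{pmatrix}0&r-a\\ r-a&t-1\end{pmatrix},\qquad C^2-B^2=0_{h-2}\oplus\begin{pmatrix}0&0&\gamma\\0&r^2-a^2&*\\ \gamma&*&*\end{pmatrix},$$

where $\gamma=\delta^2(r-a)\,e_{h-1}^TT_he_h$ is nonzero by irreducibility. Whatever the entries marked $*$, the two trailing blocks have the nonzero determinants $-(r-a)^2$ and $-\gamma^2(r^2-a^2)$. The nullities are thus $h-1$ and $h-2$. $\square$

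*Remark 5.1* Both counts can be raised by one if $a$ is allowed to depend on $\rho_{h+1}$. Let $h\le n-1$ and suppose that $a=\delta^2\rho_{h+1}$ is admissible. The last column of (2.1) then gives $R_{h+1}Be_h=\delta^2Au_h$, so (4.1) holds on all of $\mathcal K_h$, and the proof of (c) applies to every $x\in\mathcal K_{h-1}$. Hence $MA$ has at least $h$ eigenvalues and at least $h-1$ singular values equal to $1/\delta^2$. By (3.3), this preconditioner is positive definite if and only if $\delta^2\rho_{h+1}^2\tau<1$.

## 6 Conclusions

For $A\succ0$ and $h\le n-1$, the singular value count in the main theorem of [5] follows from two applications of the identity $MAx=\delta^{-2}x$ on $\mathcal K_{h-1}$. The proof treats all admissible values of $a$ together, and it needs neither the entries of $B^{-1}$ nor any Krylov vector beyond $u_{h+1}$. It identifies $A\mathcal K_{h-2}$ as a space of left and right singular vectors, and the resulting bound $h-2$ cannot be improved in general.
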